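\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\nz}[1]{\|#1\|_0}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Sparsest Control Packets and\\ Sparsest Polynomial Multiples Are Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sparse control packets, with no prior bound on their length, for reachable plants with rational coefficients and a scalar input. For every $K$ there is one such plant on which no algorithm can steer every rational state to the origin with at most $K$ times the least possible number of nonzero inputs. It is also undecidable whether the $s$-sparse packets of a given plant are determined by the state transfers they produce. In algebraic terms, no algorithm decides whether a polynomial in one variable over $\Q$ has a nonzero multiple with at most $t$ terms, even when $t$ and the degree of the given polynomial are suitable fixed constants. Both results follow from a sparsity-preserving reduction of many inputs to one.
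\end{abstract}

\section{Sparse Control Packets}

Throughout, a \emph{plant} is a system
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\R^n,\quad u(k)\in\R,
\end{equation}
in which $A$ and $B$ have rational entries and $(A,B)$ is reachable. In packetized predictive control, the controller transmits a packet $u=(u_0,\dots,u_{N-1})$ of future inputs, which the actuator plays out of a buffer while later packets are lost. Write $x_0=x$ and $x_{i+1}=Ax_i+Bu_i$ for the predicted states. To make packets compressible, Nagahara, Quevedo and \O stergaard \cite{NQO13,NQO14} proposed the optimization
\begin{equation}\label{eq:design}
\sigma_N(x)=\min_{u\in\R^N}\nz{u}\quad\text{subject to}\quad
\mathcal J_N(x,u):=\|x_N\|_P^2+\sum_{i=1}^{N-1}\|x_i\|_Q^2\le x^\top Wx,
\end{equation}
where $\nz{u}$ counts nonzero entries; this is (3.1) of \cite{NQO13}. They solve it approximately by orthogonal matching pursuit (OMP), and they prove that the loop is stable under bounded dropouts.

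This leaves the question of how close OMP, or any other method, can come to the sparsest packet. The NP-hardness of sparse approximation for general matrices \cite{Nat95} does not answer it, because here the available columns are the orbit $B,AB,A^2B,\dots$ of a single vector. We first remove the weights and the horizon from the question and study
\[
\sigma(x)=\min\{\nz{u}: N\ge1,\ u\in\R^N,\ x_N=0\}\le n .
\]
We return to \eqref{eq:design} in Section~\ref{sec:example}.

Every nonconstant $f\in\Q[z]$ with $f(0)=1$ defines a plant $\Sigma_f$ with invertible $A$. Its state space is $\R[z]/(f)$, and $x(k+1)=z^{-1}(x(k)+u(k))$. If we identify a packet with $u(z)=\sum_iu_iz^i$, then
\begin{equation}\label{eq:poly}
x_N=z^{-N}\bigl(x+u(z)\bigr)\bmod f .
\end{equation}
We write $\nz{\cdot}$ also for the number of terms of a Laurent polynomial, or the total number in a vector of them. A rational linear system has a real solution with a given support only if it has a rational solution supported there. For rational states we may therefore restrict attention to rational packets.

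\section{Limits of Sparse Packet Design}

Fix a recursively enumerable set $\cS$ of positive integers that is not decidable.

\begin{thm}[No Constant-Factor Approximation]\label{thm:gap}
For every integer $K\ge1$ there are a plant \eqref{eq:plant} with invertible $A$, an integer $s$, and states $x^{(\kappa)}$ given by a vector of rational polynomials in $\kappa$, such that for all positive integers $\kappa$,
\[
\kappa\in\cS\ \Rightarrow\ \sigma(x^{(\kappa)})\le s,
\qquad
\kappa\notin\cS\ \Rightarrow\ \sigma(x^{(\kappa)})>Ks .
\]
\end{thm}

On this one plant, then, no algorithm returns for every rational $x$ a packet with $x_N=0$ and $\nz{u}\le K\sigma(x)$. This includes OMP and exhaustive search, with any computable rule for choosing $N$.

The second result concerns uniqueness. By \eqref{eq:poly}, $\Sigma_f$ has two different $s$-sparse packets of equal length that produce the same transfer if and only if $f$ has a nonzero multiple with at most $2s$ terms. The least number of terms of a nonzero multiple is the \emph{spark} \cite{DE03} of the family $B,AB,A^2B,\dots$.

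\begin{thm}[Sparse Multiples]\label{thm:mult}
There are an integer $s$ and a polynomial $f\in\Q[\theta,z]$, with $f(\theta,0)=1$ and constant leading coefficient in $z$, such that for all positive integers $\kappa$,
\[
f(1/\kappa,z)\text{ has a nonzero multiple in $\Q[z]$ with at most $2s$ terms}
\iff \kappa\in\cS .
\]
Hence sparsest multiples in $\Q[z]$ cannot be computed, and uniqueness of $s$-sparse packets of unrestricted length is undecidable for plants of one fixed order.
\end{thm}

Giesbrecht, Roche and Tilak \cite{GRT12} compute multiples with a fixed number of terms in polynomial time. They require a bound on the height of the multiple, and they exclude polynomials having both noncyclotomic and repeated cyclotomic factors. Theorem~\ref{thm:mult} shows that no algorithm exists when both restrictions are dropped. Boege, Hofer and Kahle \cite{BHK26} recently proved that it is undecidable whether an ideal in many variables contains a trinomial, and \cite{K26} extends this to every bound of at least three terms. To our knowledge, the case of one variable was open.

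In control, Fijalkow et al.\ \cite{FOPSW19} proved that reachability is undecidable when a vector input is confined to a finite union of affine subspaces. Like these works, we start from Hilbert's tenth problem, but our input is a scalar with unconstrained values. For an $\ell^1$ cost with bounded inputs, Oishi, Iwata and Nagahara \cite{OIN26} give an explicit horizon at which the infinite-horizon optimum is attained. By Theorem~\ref{thm:gap}, no computable horizon does this for $\sigma$, even approximately.

Three limitations should be noted. For a given $N$ the problems above are finite, and hence decidable. Our states are special, since a generic state has $\sigma(x)=n$. Finally, the plant orders are enormous, and some constants come from a compactness argument. These constants do not depend on $\kappa$, so both reductions are computable.

Section~\ref{sec:block} encodes $\cS$ in systems with many inputs. Sections~\ref{sec:lemmas} and~\ref{sec:scalar} reduce them to one input. The reduction constructs a polynomial $f_0$ whose sparse multiples are just the short combinations of shifts of $f_0b_1,\dots,f_0b_m$, for prescribed $b_j$. These multiples then act as $m$ separate inputs.

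\section{Diophantine Equations as Block Systems}\label{sec:block}

By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93}, there is $\Phi\in\Z[\kappa,y_1,\dots,y_d]$, $d\ge1$, such that a positive integer $\kappa$ lies in $\cS$ exactly when $\Phi(\kappa,y)=0$ for some $y\in\N_0^d$. After replacing each unknown by a sum of four squares, it makes no difference whether $y$ ranges over $\N_0^d$ or $\Z^d$. Let $\Delta$ be the total degree of $\Phi$.

A \emph{block system} consists of a finite-dimensional rational vector space $M$, a unipotent operator $T$ on $M$, and finitely many subspaces $V_j\subset M$. A \emph{schedule} is a finitely supported family $v_{j,k}\in V_j$, $k\in\Z$. Its \emph{weight} is the number of pairs $(j,k)$ with $v_{j,k}\ne0$, and its \emph{output} is $\sum_{j,k}T^kv_{j,k}$. The linear equations defining $V_j$ may depend polynomially on a parameter $\theta$.

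\begin{prop}[Gap]\label{prop:gap}
For every $s_1\ge1$ there are a block system without parameter and vectors $v^*_\kappa\in M$, polynomial in $\kappa$, with the following properties. If $\kappa\in\cS$, then $v^*_\kappa$ is the output of a schedule of weight $d+2$ supported at times $k\ge0$. If $v^*_\kappa$ is the output of a schedule of weight at most $s_1$, then $\kappa\in\cS$.
\end{prop}

\begin{proof}
Let $\mathcal P$ be the space of rational polynomials in $\tau_0,\dots,\tau_{d+1}$ of degree at most $s_1^2+\Delta$. On its dual, put $(T\mathsf L)(\varphi)=\mathsf L(\varphi(\tau_0+1,\dots,\tau_{d+1}+1))$. The polynomials
\[
X=\tau_{d+1}-\tau_0,\qquad \tilde\Phi=\Phi(X,\tau_1-\tau_0,\dots,\tau_d-\tau_0)
\]
are invariant under this shift. Let $M$ be the quotient of $(\mathcal P^*)^{d+2}$ by the vectors $(\mathsf L,\dots,\mathsf L)$ for which $\mathsf L$ vanishes on polynomials in $X$. Let $V_j$ consist of the functionals that vanish on all multiples of $\tau_j$ and of $\tilde\Phi$ in $\mathcal P$, placed in component $j$. Write $\delta_y$ for evaluation at $y$. Let $v^*_\kappa$ be the class of $(\delta_y,\dots,\delta_y)$ for any $y$ with $X(y)=\kappa$; it does not depend on the choice of $y$.

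If $\kappa\in\cS$, choose a zero $y=(0,y_1,\dots,y_d,\kappa)\in\N_0^{d+2}$ of $\tilde\Phi$. The schedule $v_{j,y_j}=T^{-y_j}\delta_y$, $0\le j\le d+1$, has output $v^*_\kappa$.

Conversely, let a schedule of weight at most $s_1$ have output $v^*_\kappa$. Then $\sum_kT^kv_{j,k}$ is the same functional $\mathsf L$ for every $j$, and $\mathsf L(\varphi(X))=\varphi(\kappa)$. In particular $\mathsf L\ne0$. Put $\Gamma_j=\{k:v_{j,k}\neq0\}$ and $\Gamma=\prod_j\Gamma_j$. The functional $\mathsf L$ vanishes on the multiples in $\mathcal P$ of $\tilde\Phi$ and of each $\prod_{k\in\Gamma_j}(\tau_j-k)$.

Division by the latter polynomials does not raise total degrees. Hence $\mathsf L$ annihilates every element of $\mathcal P$ that vanishes on $\Gamma$, and so $\mathsf L=\sum_{y\in\Gamma}c_y\delta_y$. The Lagrange polynomials of $\Gamma$ have degree at most $s_1$. Applying $\mathsf L$ to their products with $\tilde\Phi$ gives $c_y\tilde\Phi(y)=0$ for all $y\in\Gamma$.

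Finally, $X$ takes at most $s_1^2$ values on $\Gamma$. Choose $\varphi$ of degree at most $s_1^2$ that equals $1$ at $\kappa$ and vanishes at those values different from $\kappa$. Since $\mathsf L(\varphi(X))=1$, some $y$ with $c_y\ne0$ has $X(y)=\kappa$. Thus $\kappa\in\cS$.
\end{proof}

For output zero there is a further difficulty: a few shifts of a single block might cancel each other, whatever the equation. The next construction prevents this.

\begin{prop}[Dependence]\label{prop:dep}
There is a block system with parameter $\theta$ such that, for $\theta=1/\kappa$, a nonzero schedule of weight at most $d+1$ with output zero exists if and only if $\kappa\in\cS$.
\end{prop}

\begin{proof}
Put $h=d+1$ and define $\Phi_\alpha\in\Q[\theta]$, for $\alpha\in\N_0^d$ with $|\alpha|\le\Delta$, by
\[
\theta^\Delta\,\Phi(1/\theta,Y_1-1/h,\dots,Y_d-d/h)=\sum_\alpha\Phi_\alpha(\theta)Y^\alpha .
\]
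Let $M_0$ be the space of tuples $\mathbf p=(\pi_\alpha,\chi_{\alpha,j})_{|\alpha|\le\Delta,\,0\le j\le d}$ of polynomials in one variable $X$, with $\deg\pi_\alpha\le h$ and $\deg\chi_{\alpha,j}\le h-1$. Write $[\,\cdot\,]_i$ for the coefficient of $X^i$, put $a_\alpha=[\pi_\alpha]_h$, and let $\mathbf e_j$ denote unit vectors. Call $\mathbf p$ \emph{admissible} if
\begin{align}
[\chi_{\alpha,j}]_{h-1}&=a_\alpha &&\text{for all }\alpha,j,\label{eq:g1}\\
[\chi_{\alpha,j}-\chi_{\alpha,0}]_{h-2}&=a_{\alpha+\mathbf e_j} &&\text{for }|\alpha|<\Delta,\ j\ge1,\label{eq:g2}\\
\textstyle\sum_\alpha\Phi_\alpha(\theta)a_\alpha&=0 .\label{eq:g3}
\end{align}
By \eqref{eq:g1}, the difference in \eqref{eq:g2} has degree at most $h-2$. Admissibility is therefore invariant under translations of $X$.

A \emph{node of type $j$} is a number $\tau\in\Z+j/h$. We say that $\mathbf p$ \emph{fits} this node if
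\begin{equation}\label{eq:fit}
\pi_\alpha(\tau)=0,\qquad \chi_{\alpha,j}(\tau)=\pi_\alpha'(\tau),\qquad \chi_{\alpha,i}(\tau)=0\quad(i\ne j)
\end{equation}
for all $\alpha$. Put $\varepsilon(\tau)=(1,\tau,\dots,\tau^{h-2})$ and $M=M_0\otimes\Q^{h-1}$. Let $T$ be the unipotent operator
\[
\mathbf p(X)\otimes\varepsilon(\tau)\longmapsto\mathbf p(X-1)\otimes\varepsilon(\tau+1).
\]
Let $V_j$ consist of the vectors $\mathbf p\otimes\varepsilon(j/h)$ with $\mathbf p$ admissible and fitting $j/h$. Different pairs $(j,k)$ give different nodes $k+j/h$. A schedule thus assigns to finitely many nodes $\tau$ a nonzero admissible tuple $\mathbf p_\tau$ fitting $\tau$, and its output is $\sum_\tau\mathbf p_\tau\otimes\varepsilon(\tau)$.

Any $h-1$ of the vectors $\varepsilon(\tau)$ are independent. Any $h$ of them satisfy exactly one relation up to scale, and all its coefficients are nonzero. Hence a nonzero schedule of weight at most $h$ with output zero exists if and only if a single nonzero admissible $\mathbf p$ fits $h$ distinct nodes.

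Let $\pi$ be the monic polynomial whose roots are $h$ given nodes. By Lagrange interpolation, \eqref{eq:fit} holds at all of them exactly when
\begin{equation}\label{eq:lag}
\pi_\alpha=a_\alpha\pi,\qquad
\chi_{\alpha,j}=a_\alpha\sum_{\tau\text{ of type }j}\frac{\pi(X)}{X-\tau},
\end{equation}
where the sum runs over the given nodes. Suppose $\mathbf p$ is also nonzero and admissible. Then some $a_\alpha\ne0$, so \eqref{eq:g1} says that there is exactly one node $\tau_j$ of each type $j$. Now \eqref{eq:g2} reads $a_{\alpha+\mathbf e_j}=(\tau_j-\tau_0)a_\alpha$. Hence $a_\alpha=a_0\prod_j(\tau_j-\tau_0)^{\alpha_j}$ and $a_0\neq0$. By \eqref{eq:g3}, the integers $y_j=\tau_j-\tau_0-j/h$ satisfy $\Phi(\kappa,y)=0$.

Conversely, given such $y$, take $\tau_0=0$, $\tau_j=y_j+j/h$ and $a_\alpha=\prod_j\tau_j^{\alpha_j}$ in \eqref{eq:lag}.
\end{proof}

We next replace blocks by scalar inputs, by encoding each block with a Reed--Solomon code. Weighting coordinates by redundancy is a standard device in hardness proofs; see \cite{ABSS97}.

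\begin{lem}[Congruence Form]\label{lem:cong}
Given a block system and $s_1\ge1$, there are an integer $p$, a power $\mu$ of $1-w$, a matrix $C$ over $\Q[\theta,w]$ with $I$ rows, and a linear map $g:M\to\Q[w]^I$ with the following property. For rational $\theta$ and $s\le s_1$, the schedules of weight at most $s$ with output $v$ correspond bijectively to the vectors $\nu$ over $\Q[w^{\pm1}]$ with
\[
C\nu\equiv g(v)\pmod\mu,\qquad \nz{\nu}\le ps .
\]
The times at which a schedule is nonzero are the exponents that occur in $\nu$.
\end{lem}

\begin{proof}
Put $\delta=\dim M$, $p=(s_1+1)\delta$ and $\mu=(1-w)^{ps_1}$. Choose functionals $\lambda_1,\dots,\lambda_p$ on $M$, any $\delta$ of which are independent, and put $\nu_{j,l}=\sum_k\lambda_l(v_{j,k})w^k$. Each nonzero $v_{j,k}$ contributes between $p-\delta+1$ and $p$ terms. So the weight is at most $s$ exactly when $\nz\nu\le ps$.

A vector $\nu$ comes from a schedule exactly when certain linear combinations of its entries vanish, with coefficients in $\Q[\theta]$. It suffices to require this modulo $\mu$. Indeed, by Vandermonde's determinant, a Laurent polynomial with at most $ps_1$ terms and a zero of order $ps_1$ at $w=1$ is zero.

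The output is $\sum_j\sum_{l\le\delta}\nu_{j,l}(T)e_l$, where $e_1,\dots,e_\delta$ is the basis dual to $\lambda_1,\dots,\lambda_\delta$. With $w$ acting as $T$, the module $M$ is a direct sum of modules $\Q[w]/(1-w)^a$ with $a\le\delta\le ps_1$. Each embeds in $\Q[w]/(\mu)$ by multiplication with $(1-w)^{ps_1-a}$. This writes the output condition as further congruences modulo $\mu$.
\end{proof}

\section{Structure of Sparse Multiples}\label{sec:lemmas}

In this section, multiples and ideals are taken in rings of Laurent polynomials. We use the following observation repeatedly.
\begin{itemize}
\item[($*$)] Let the linear forms $\ell,\ell'$ be equal or involve disjoint sets of variables. If $(\alpha,\ell)\ne(\alpha',\ell')$, then $y^\alpha\ell$ and $y^{\alpha'}\ell'$ have at most one monomial in common.
\end{itemize}
Indeed, a common monomial requires $\alpha-\alpha'=\mathbf e_{i'}-\mathbf e_i\ne0$, which determines $i$ and $i'$.

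The first lemma bounds the number of terms of a cofactor. Related bounds on degrees are due to Lebl and Peters \cite{LP11}.

\begin{lem}[One Linear Form]\label{lem:one}
Let $\ell$ be a linear form with $r$ terms over a field of characteristic zero. If $\nz{\ell V}\le r^2/100$, then $\nz V\le4\nz{\ell V}/r$.
\end{lem}

\begin{proof}
After scaling the variables, $\ell=\ell_r$, where $\ell_j=y_1+\dots+y_j$. We first show that a nonzero multiple of $\ell_j$ has at least $j$ terms, and that a nonzero multiple of $\ell_j^2$ has at least $j(j+1)/2$. This is clear for $j=1$. For $j>1$, normalize the lowest exponent of $y_j$ to zero. The part free of $y_j$ is a nonzero multiple of $\ell_{j-1}$, respectively $\ell_{j-1}^2$, and the remaining part is nonzero. In the second case the remaining part has as many terms as the derivative in $y_j$, which is a nonzero multiple of $\ell_j$. Both bounds follow by induction.

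Now let $U=\ell V\ne0$ have at most $r^2/100$ terms. The first bound gives $r\ge100$. Put $V_r=V$, let $V_{j-1}$ be the part of $V_j$ of lowest degree in $y_j$, and put $U_j=\ell_jV_j$. Then $U_{j-1}$ is the part of $U_j$ of lowest degree in $y_j$. Hence some $j>3r/4$ has
\[
\nz{U_j-U_{j-1}}\le4\nz U/r\le r/25 .
\]
After multiplying by a power of $y_j$, write $U_j=U_{j-1}+y_jR_1+y_j^2R_2$, where $R_1$ is free of $y_j$ and $R_2$ is polynomial in $y_j$. Substituting $y_j=-\ell_{j-1}$ shows that $U_{j-1}-\ell_{j-1}R_1$ is a multiple of $\ell_{j-1}^2$. It has at most $r^2/100+r^2/25<j(j-1)/2$ terms, so it is zero. Therefore $V_{j-1}=R_1$, and $a=\nz{V_{j-1}}$ satisfies $1\le a\le r/25$.

By ($*$), $\nz{U_{j-1}}\ge a(j-a)$. The identity
$\ell(V-V_{j-1})=(U-U_{j-1})-(y_j+\dots+y_r)V_{j-1}$
now gives
\[
\nz{\ell(V-V_{j-1})}\le\nz U-a(j-a)+a(r-j+1)\le\nz U-ar/4 .
\]
Since $V-V_{j-1}$ has $\nz V-a$ terms, induction on $\nz V$ finishes the proof.
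\end{proof}

\begin{lem}[Several Linear Forms]\label{lem:several}
For all $m,c\ge1$ there is $c_*$ with the following property. Let $\ell_1,\dots,\ell_m$ be the sums of $m$ disjoint groups of $r>c_*$ variables. If $v\in(\ell_1,\dots,\ell_m)$ has rational coefficients and $\nz v\le cr$, then
\[
v=\sum_ja_j\ell_j\qquad\text{with}\qquad (r-c_*)\sum_j\nz{a_j}\le\nz v .
\]
\end{lem}

\begin{proof}
Put $c_1=c$, $c_{j+1}=c_j+8c_j^2$ and $c_*=100c_{m+1}$. The Laurent polynomials in the variables outside the first group, taken modulo $\ell_2,\dots,\ell_m$, form a domain. Over its field of fractions, the image of $v$ equals $\ell_1V$, and $\nz V\le4c$ by Lemma~\ref{lem:one}.

By ($*$), each coefficient of $V$ occurs unchanged at $r-4c\ge r/2$ or more monomials of $\ell_1V$. At one of these, the corresponding coefficient of $v$ is a Laurent polynomial in the other variables with at most $2c$ terms. Thus $V$ is the image of some $a_1$ with $\nz{a_1}\le8c^2$. The polynomial $v-a_1\ell_1$ lies in $(\ell_2,\dots,\ell_m)$ and has at most $c_2r$ terms.

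Repeating the argument gives $v=\sum_ja_j\ell_j$ with $\sum_j\nz{a_j}\le c_*$. By ($*$), each term of each $a_j$ accounts for at least $r-c_*$ terms of $v$ to which no other term contributes.
\end{proof}

The next lemma passes from one variable to two. Treating a large power of $z$ as a new variable is classical in the theory of lacunary polynomials; see \cite{FGS08}. What we need is a threshold that is independent of both the exponents and the coefficients of the multiple.

\begin{lem}[Lifting]\label{lem:lift}
Let $\mathcal G$ be a compact set of pairs $(G_1,G_2)$ of complex polynomials of bounded degree, each with $G_1(0)G_2(0)\ne0$ and $\deg G_1>\deg G_2$. Write $G=G_1/G_2$. Given $t$, the following holds for all sufficiently large integers $\Lambda$, uniformly on $\mathcal G$. If $u=\sum_iu_iz^{e_i}$ is a multiple of $G_2z^\Lambda-G_1$ with at most $t$ terms, then there are integers $a_i,k_i$ with
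\[
e_i=a_i+k_i\Lambda,\qquad \sum_iu_iz^{a_i}G(z)^{k_i}=0 .
\]
\end{lem}

\begin{proof}
Suppose there are counterexamples with $\Lambda\to\infty$. We pass to subsequences freely. We may assume that the number of terms is constant and that $(G_1,G_2)\to(G_1^\infty,G_2^\infty)\in\mathcal G$. The modulus of $G^\infty=G_1^\infty/G_2^\infty$ is not constant on the unit circle, because $|G_1^\infty|^2$ and $|G_2^\infty|^2$ are trigonometric polynomials of different degrees.

\emph{Clusters.} For each pair $i,i'$ we may assume that either $e_i-e_{i'}=a+k\Lambda$ throughout, for fixed integers $a,k$, or each such equation holds only finitely often. The first alternative is an equivalence relation. Choose one exponent $e_c$ in each class $c$. Then $u=\sum_cz^{e_c}U_c(z,z^\Lambda)$, where the $U_c$ are Laurent polynomials with fixed supports.

If every $U_c(z,G)$ were zero, the conclusion would hold. Discard the classes for which it is zero; we may assume that a fixed nonempty set remains. For a fixed large $a$, the functions $(zG_1G_2)^aU_c(z,G)$ are polynomials of bounded degree. Write them as $n_c\psi_c$, with $n_c>0$ and $\psi_c\to\psi_c^\infty\ne0$. Every solution $\zeta\ne0$ of $\zeta^\Lambda=G(\zeta)$ with $G_2(\zeta)\ne0$ satisfies
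\begin{equation}\label{eq:rel}
\sum_cn_c\zeta^{e_c}\psi_c(\zeta)=0 .
\end{equation}

For $c\ne c'$ we may assume that $(e_c-e_{c'})/\Lambda$ is bounded (a \emph{near} pair), or tends to $+\infty$ or to $-\infty$ (a \emph{far} pair). For a near pair, $\operatorname{dist}(e_c-e_{c'},\Lambda\Z)\to\infty$, since the classes differ. We can therefore choose positive integers $l_0=o(\Lambda)$ such that
\begin{equation}\label{eq:near}
l_0\operatorname{dist}(e_c-e_{c'},\Lambda\Z)/\Lambda\to\infty\qquad\text{for all near pairs}.
\end{equation}
For a far pair, $|\zeta|^\Lambda=|G(\zeta)|$ gives
\begin{equation}\label{eq:far}
\log\Bigl|\frac{n_c\zeta^{e_c}}{n_{c'}\zeta^{e_{c'}}}\Bigr|
=\frac{e_c-e_{c'}}{\Lambda}\bigl(\log|G(\zeta)|-\gamma_{cc'}\bigr),
\end{equation}
where $\gamma_{cc'}$ does not depend on $\zeta$. We may assume that each $\gamma_{cc'}$ converges in $[-\infty,\infty]$.

\emph{Consecutive roots.} Choose $\zeta_*=\exp w_*$ on the unit circle so that $G_1^\infty$, $G_2^\infty$ and all $\psi_c^\infty$ are nonzero there, and $\log|G^\infty(\zeta_*)|$ is not the limit of any $\gamma_{cc'}$. On a small closed disc about $w_*$, branches of $\log G(\exp w)$ converge uniformly, together with their derivatives. Choose integers $j_0$ with $2\pi\mathrm{i}j_0/\Lambda\to w_*$. For large $\Lambda$ and $0\le l<l_0$, the map
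\[
w\longmapsto\bigl(2\pi\mathrm{i}(j_0+l)+\log G(\exp w)\bigr)/\Lambda
\]
is a contraction of the disc. Its fixed point $w_l$ gives a solution $\zeta_l=\exp w_l$. Uniformly in $l$, we have $\zeta_l\to\zeta_*$ and $\Lambda(w_l-w_0)=2\pi\mathrm{i}l+o(1)$.

\emph{Averaging.} We may assume that a fixed class $c'$ maximizes $|n_c\zeta_0^{e_c}|$. Divide \eqref{eq:rel} at $\zeta_l$ by $n_{c'}\zeta_l^{e_{c'}}$ and average over $l$. The term of $c'$ tends to $\psi_{c'}^\infty(\zeta_*)\ne0$.

If $c,c'$ are far, then \eqref{eq:far} at $\zeta_l$ has an infinite limit, uniformly in $l$. By the choice of $c'$ this limit is $-\infty$, so the term of $c$ tends to zero. If $c,c'$ are near, the term of $c$ is
\[
\beta_c\,\psi_c^\infty(\zeta_*)\exp\bigl(2\pi\mathrm{i}l(e_c-e_{c'})/\Lambda\bigr)+o(1),
\]
where $\beta_c$ is independent of $l$ and $|\beta_c|\le1$. Its average tends to zero, by summing the geometric series and using \eqref{eq:near}. This contradicts \eqref{eq:rel}.
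\end{proof}

\begin{lem}[Repeated Lifting]\label{lem:liftall}
Let $F_1,\dots,F_J\in\Q[\theta,z]$ satisfy $F_i(\theta,0)=1$, $F_1=1+z^{d_0}$, $\deg_zF_i<d_0$ for $i\ge2$, and $F_J=1$. Given $t$, there are integers $0=\Lambda_1<\Lambda_2<\dots<\Lambda_J$, increasing as fast as desired, with the following property. For every rational $\theta\in[0,1]$, each multiple $u\in\Q[z^{\pm1}]$ of $\sum_iz^{\Lambda_i}F_i$ with $\nz u\le t$ has the form
\[
u=U(z,z^{\Lambda_1},\dots,z^{\Lambda_J}),
\]
where $U(z,y)$ is a multiple of $\sum_iy_iF_i$ with rational coefficients and $\nz U=\nz u$.
\end{lem}

\begin{proof}
Fix positive numbers $\eta_i$ that are algebraically independent over $\Q$. For $j=2,\dots,J$ in turn, choose $\Lambda_j>d_0$ by Lemma~\ref{lem:lift} for the compact family
\[
G_1=-\sum_{i<j}z^{\Lambda_i}F_i-\sum_{i>j}\eta_iF_i,\qquad G_2=F_j,\qquad 0\le\theta\le1 .
\]
Its hypotheses hold because $G_1(0)<0$ and $z^{d_0}$ has coefficient $-1$ in $G_1$.

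Fix a rational $\theta\in[0,1]$ and put $H_j=\sum_{i\le j}z^{\Lambda_i}F_i+\sum_{i>j}y_iF_i$. Start with $U_J=u$. Suppose $j\ge2$ and $U_j(z,y_{j+1},\dots,y_J)$ is a rational multiple of $H_j$ with $\nz u$ terms. Substituting $y_i=\eta_i$ leaves its set of $z$-exponents unchanged. Lemma~\ref{lem:lift} splits each such exponent as $a+k\Lambda_j$. Define $U_{j-1}$ by replacing $z^{a+k\Lambda_j}$ with $z^ay_j^k$ in $U_j$.

By algebraic independence, $U_{j-1}$ vanishes identically when $y_j$ is replaced by the solution of $H_{j-1}=0$. Hence $H_{j-1}$ divides the product of $U_{j-1}$ with a power of $F_j$. It is prime, being monic and linear in $y_J$, and it does not divide $F_j$. So it divides $U_{j-1}$. Finally, put $U=y_1U_1(z,y_2/y_1,\dots,y_J/y_1)$.
\end{proof}

\section{Reduction to a Scalar Input}\label{sec:scalar}

\begin{thm}[Reduction]\label{thm:red}
Let $C$ be an $I\times m$ matrix over $\Q[\theta,w]$, let $\mu\in\Q[w]$ be nonconstant with $\mu(0)=1$, and let $s_0\ge1$. There are an even integer $\omega>0$ and $f\in\Q[\theta,z]$, with $f(\theta,0)=1$ and constant leading coefficient in $z$, with the following property. For each rational $\theta\in[0,1]$ there is a linear map $g\mapsto\hat g$ from $\Q[w]^I$ to $\Q[z]$ such that, for all integers $1\le s\le s_0$:
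\begin{enumerate}
\item[(i)] If $C\nu\equiv g\pmod\mu$ has a Laurent solution with $\nz\nu\le s$, then $u\equiv\hat g\pmod f$ has one with $\nz u\le\omega s$. If $\nu$ is nonzero, so is $u$, and if $\nu$ has no negative exponents, neither has $u$.
\item[(ii)] If $u\equiv\hat g\pmod f$ has a Laurent solution with $\nz u\le\omega s$, then $C\nu\equiv g\pmod\mu$ has one with $\nz\nu\le s$. If $g=0$ and $u\ne0$, then $\nu$ can be chosen nonzero.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: merging the equations.}
Choose $q$ and integers $\gamma_{i,\rho}\ge0$, for $1\le i\le I$ and $0\le\rho\le s_0$, whose differences for distinct indices are nonzero and pairwise distinct modulo $q$. Distinct powers of two and a large $q$ will do. Put
\[
\iota(g)=\sum_{i,\rho}z^{\gamma_{i,\rho}}g_i(z^q),
\]
and let $C_j$ be the columns of $C$.

\smallskip
\noindent\emph{Claim 1. Suppose $\sum_j\nz{a_j}\le s_0$ and $\sum_ja_j\iota(C_j)\equiv\iota(g)$ modulo $\mu(z^q)$. Let $\nu_j(z^q)$ be the part of $a_j$ with exponents divisible by $q$. Then $C\nu\equiv g\pmod\mu$.}

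\smallskip
The congruence holds separately in each class of exponents modulo $q$. By the choice of the $\gamma_{i,\rho}$, a term of $a_j$ whose exponent is not divisible by $q$ contributes to at most one of the classes $\gamma_{i,\rho}$. For each $i$, one of these $s_0+1$ classes therefore receives no such contribution. The congruence in that class is row $i$ of $C\nu\equiv g$.

\medskip
\emph{Step 2: constants.}
Take $c_*$ from Lemma~\ref{lem:several} with $c=8s_0$. Put $d'=q\deg\mu$, and choose $r>\max(c_*,2d',s_0)$ with $(r+1)/(r-c_*)<1+1/s_0$. For an integer $L\ge2$ put
\[
D=mr,\quad R=8s_0r,\quad S=(L+1)^D-(L-1)^D,\quad J=R^2S,\quad \omega=J(r+1).
\]
As $L\to\infty$ we have $J\to\infty$ and $\omega=O(L^{D-1})$. Fix $L$ so large that $J>R^2+R$ and
\begin{equation}\label{eq:const}
\omega s_0\le\frac{J^2}{100},\qquad R\,\omega s_0<L^D,\qquad
\frac{\omega}{(J-R^2-R)(r-c_*)}<1+\frac1{s_0}.
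\end{equation}

\emph{Step 3: one polynomial for each input.}
Split new variables $X_1,\dots,X_D$ into $m$ groups of size $r$, with sums $\ell_1,\dots,\ell_m$, and put $\fa=(\ell_1,\dots,\ell_m)$. We choose a substitution $\Psi:X_l\mapsto c_l(\theta)z^{\beta_l}$, with integers $\beta_l>0$ and $c_l\in\Q[\theta]$, such that
\begin{enumerate}
\item[(a)] $\beta\cdot\alpha\ne0$ for every nonzero $\alpha\in\Z^D$ with $|\alpha|_\infty\le2RL$;
\item[(b)] no $c_l$ vanishes on $[0,1]$;
\item[(c)] $b_j:=\Psi(\ell_j)\equiv\iota(C_j)$ modulo $\mu(z^q)$.
\end{enumerate}
Property (a) holds if the $\beta_l$ increase fast enough. Since $z$ is invertible in the $d'$-dimensional algebra $\Q[z]/(\mu(z^q))$, its powers beyond any given one span that algebra. We can thus arrange that the powers $z^{\beta_l}$ of each group include two disjoint bases.

An element with no zero coordinate in either basis gives a linear relation among these $2d'$ powers with all coefficients nonzero. Give the other powers in the group the coefficient $1$, satisfy (c) using the first basis, and add a large multiple of the relation. This achieves (b).

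\medskip
\emph{Step 4: a test for membership in $\fa$.}
Let $\mathcal B=\{0,\dots,L-1\}^D$, and let $Z$ be the linear space $\ell_1=\dots=\ell_m=0$. There is a set $\Xi$ of $R$ rational points of $Z$, with nonzero coordinates, with the following property: a Laurent polynomial with at most $R$ terms, and with exponents in a translate of $\mathcal B$, lies in $\fa$ if it vanishes on $\Xi$. Indeed, up to translation there are finitely many supports. Each gives a space of functions on $Z$ of dimension at most $R$, on which evaluation at $R$ generic points is injective.

For $\xi\in\Xi$ put $E_\xi=\sum_{\alpha\in\mathcal B}\xi^{-\alpha}X^\alpha$. Given $\tilde v$ and $\alpha\in\Z^D$, let $\tilde v_\alpha$ be the part of $\tilde v$ with exponents in $\alpha-\mathcal B$. The coefficient of $X^\alpha$ in $E_\xi\tilde v$ is $\xi^{-\alpha}\tilde v_\alpha(\xi)$. For $\tilde v=\ell_j$ it vanishes when $\alpha\in\{1,\dots,L-1\}^D$, and when $\alpha\notin\{0,\dots,L\}^D$. Therefore
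\begin{equation}\label{eq:shell}
\nz{E_\xi\ell_j}\le S .
\end{equation}
Suppose instead that $\tilde v\notin\fa$ and $\nz{\tilde v}\le R$. As $\alpha$ runs through any one of the $L^D$ cosets of $L\Z^D$, the parts $\tilde v_\alpha$ add up to $\tilde v$. One of them is outside $\fa$, and so is nonzero at a point of $\Xi$. Hence
\begin{equation}\label{eq:volume}
\sum_{\xi\in\Xi}\nz{E_\xi\tilde v}\ge L^D .
\end{equation}

\noindent\emph{Claim 2. Let $\theta\in[0,1]$ be rational. If $v\in\Q[z^{\pm1}]$ satisfies $\nz v\le R$ and $\sum_\xi\nz{\Psi(E_\xi)v}<L^D$, then $v=\sum_ja_jb_j$ with $(r-c_*)\sum_j\nz{a_j}\le\nz v$.}

\smallskip
Join two terms of $v$ if their exponents differ by $\beta\cdot\alpha$ for some $\alpha\in\Z^D$ with $|\alpha|_\infty<L$. The products of $\Psi(E_\xi)$ with different connected components have disjoint supports. We may therefore assume that $v$ is connected. By (b), we then have $v=z^e\Psi(\tilde v)$, where $\nz{\tilde v}=\nz v$ and the exponents of $\tilde v$ satisfy $|\alpha|_\infty\le(R-1)L$. By (a) and (b), $\nz{E_\xi\tilde v}=\nz{\Psi(E_\xi)v}$. So $\tilde v\in\fa$ by \eqref{eq:volume}, and Lemma~\ref{lem:several} gives the claim.

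\medskip
\emph{Step 5: the polynomial $f$.}
Let $F_1=1+z^{d_0}$, where $d_0$ exceeds the degrees in $z$ of all $\Psi(E_\xi)$. Let $F_2,\dots,F_{R^2+1}$ consist of $R$ copies of each $\Psi(E_\xi)$, and let the remaining $F_i$, up to $F_J$, be $1$. Apply Lemma~\ref{lem:liftall} with $t=\omega s_0$, and put
\[
f_0=\sum_iz^{\Lambda_i}F_i,\qquad f=f_0\,\mu(z^q),\qquad \hat g=f_0\,\iota(g).
\]
Taking $\Lambda_J$ large makes $f_0$ monic in $z$. Also $f(\theta,0)=1$.

\medskip
\emph{Proof of (i).}
By \eqref{eq:shell},
\[
\nz{f_0b_j}\le2r+R^2S+(J-R^2-1)r\le\omega .
\]
Thus $u=f_0\sum_j\nu_j(z^q)b_j$ has at most $\omega s$ terms, and $u\equiv\hat g\pmod f$ by (c). It has no negative exponents if $\nu$ has none. By (a), two different shifts $z^eb_j$ and $z^{e'}b_{j'}$ share at most one exponent. Since $r>s_0$, it follows that $u\ne0$ when $\nu\ne0$.

\medskip
\emph{Proof of (ii).}
We have $u=f_0v$ with $v\equiv\iota(g)$ modulo $\mu(z^q)$. Lemma~\ref{lem:liftall} gives
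\[
U=\Bigl(\sum_iy_iF_i\Bigr)\sum_\alpha V_\alpha(z)y^\alpha,\qquad
\nz U\le\omega s,\qquad v=\sum_\alpha z^{\Lambda\cdot\alpha}V_\alpha .
\]
Apply Lemma~\ref{lem:one} over the field $\Q(z)$, as \eqref{eq:const} permits. It shows that at most $4\omega s_0/J\le R$ of the $V_\alpha$ are nonzero.

Fix such an $\alpha$. By ($*$), for all but at most $R-1$ indices $i$, the monomial $y^\alpha y_i$ arises from the pair $(\alpha,i)$ alone. Its coefficient in $U$ is then $F_iV_\alpha$. These indices include a copy of each $\Psi(E_\xi)$ and at least $J-R^2-R$ copies of $1$. Consequently
\[
\nz{\Psi(E_\xi)V_\alpha}\le\omega s\quad(\xi\in\Xi),\qquad
(J-R^2-R)\sum_\alpha\nz{V_\alpha}\le\omega s .
\]
By \eqref{eq:const}, each $V_\alpha$ has at most $2s_0r\le R$ terms and satisfies $\sum_\xi\nz{\Psi(E_\xi)V_\alpha}<L^D$. Claim 2 applies to each of them and gives $v=\sum_ja_jb_j$ with
\[
\sum_j\nz{a_j}\le\frac{\omega s}{(J-R^2-R)(r-c_*)}<s+1 .
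\]
Now (c) and Claim 1 give a solution $\nu$ with $\nz\nu\le s$. If $g=0$ and $u\ne0$, then some $a_j\neq0$. Before using Claim 1, multiply all $a_j$ by a common power of $z$ so that one of their exponents is divisible by $q$. Then $\nu\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Proposition~\ref{prop:gap} and Lemma~\ref{lem:cong} with $s_1=K(d+2)$. Then apply Theorem~\ref{thm:red} with $s_0=ps_1$, and set $\theta=0$. Take the plant $\Sigma_f$, put $g_\kappa=g(v_\kappa^*)$, and let
\[
x^{(\kappa)}=-\hat g_\kappa\bmod f,\qquad s=\omega p(d+2).
\]
If $\kappa\in\cS$, then (i) and \eqref{eq:poly} give $\sigma(x^{(\kappa)})\le s$. If $\sigma(x^{(\kappa)})\le Ks=\omega s_0$, then (ii) and Lemma~\ref{lem:cong} give a schedule of weight at most $s_1$ with output $v^*_\kappa$. Hence $\kappa\in\cS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Apply Lemma~\ref{lem:cong} with $s_1=d+1$ to the system of Proposition~\ref{prop:dep}. Then apply Theorem~\ref{thm:red} with $s_0=ps_1$ and $g=0$, and put $2s=\omega s_0$. It follows that $\kappa\in\cS$ exactly when $f(1/\kappa,z)$ has a nonzero Laurent multiple with at most $2s$ terms. Multiplication by a power of $z$ turns this into a multiple in $\Q[z]$.
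\end{proof}

\section{Example}\label{sec:example}

We finish with an instance of the design \eqref{eq:design} that inherits the gap. The stabilizing tuning of \cite[Theorem 2.1]{NQO13}, as proved in \cite[Theorem 14]{NQO14}, takes $Q>0$ and
\begin{equation}\label{eq:tuning}
\begin{gathered}
P=A^\top PA-A^\top PB(B^\top PB)^{-1}B^\top PA+Q>0,\\
W=P-Q+\mathcal E,\qquad 0<\mathcal E<(1-\rho)P/c .
\end{gathered}
\end{equation}
Here $\rho=1-\lambda_{\min}(QP^{-1})$ and $c=c_1(1-\rho^N)/(1-\rho)$. The number $c_1$ is the least constant such that $\|x_i\|_P^2\le c_1\mathcal J_N(0,u)$ for all $u$ and all $i\le N$ when $x_0=0$.

\begin{cor}[Quadratic Constraint]
For every integer $K\ge1$ there are a plant, rational matrices $P,Q,W$ satisfying \eqref{eq:tuning} for all $N$, an integer $s$, and a computable sequence of rational affine lines $\mathcal L_\kappa\subset\R^n$ such that:
\begin{enumerate}
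\item[(i)] if $\kappa\in\cS$, then some $x\in\mathcal L_\kappa$ has $\sigma_N(x)\le s$ for all $N$;
\item[(ii)] if $\kappa\notin\cS$, then every $x\in\mathcal L_\kappa$ has $\sigma_N(x)>Ks$ for all sufficiently large $N$.
\end{enumerate}
\end{cor}

\begin{proof}
Start with the plant of Theorem~\ref{thm:gap}. Multiplying $A$, $B$ or $x$ by a nonzero scalar does not change $\sigma(x)$. We may thus assume that $A$, $B$ and all $x^{(\kappa)}$ are integral.

If $\kappa\notin\cS$, then $A^Nx^{(\kappa)}$ lies outside the span of any $Ks$ or fewer of the vectors $A^iB$, $i<N$. Its squared distance from such a span is a ratio of positive integer Gram determinants. By Hadamard's inequality, the distance is at least $\lambda_0^{-N}$ for a constant $\lambda_0$. Replace $A$ by $\lambda A$ for an integer $\lambda>\lambda_0$. Then, for $\kappa\notin\cS$, every packet with at most $Ks$ nonzero entries gives
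\begin{equation}\label{eq:grow}
\|x_N\|_2\ge(\lambda/\lambda_0)^N .
\end{equation}

Append a state with dynamics $x'(k+1)=u(k)$. This preserves reachability, since $A$ is invertible. Put $\mathcal L_\kappa=\{(x^{(\kappa)},\tau):\tau\in\R\}$. The states $x_1,x_2,\dots$ do not depend on $\tau$.

Let $n$ be the new order, and pass to rational coordinates in controllable canonical form. Then $Q=I$ and $P=\operatorname{diag}(1,\dots,n)$ solve the Riccati equation. If $\xi_i$ denotes the last coordinate of $x_i$, then
$\|x_{i+1}\|_P^2=\|x_i\|_P^2-\|x_i\|_2^2+n\xi_{i+1}^2$, and hence
\[
\mathcal J_N(x,u)=x^\top(P-Q)x+n\sum_{i=1}^N\xi_i^2 .
\]
These identities give $c_1\le1$. Since $1-\rho=1/n$, we have $c\le n$, so $\mathcal E=I/(2n^2)$ satisfies \eqref{eq:tuning} for all $N$. The constraint in \eqref{eq:design} becomes $2n^3\sum_{i=1}^N\xi_i^2\le\|x\|_2^2$.

If $\kappa\in\cS$, an input with at most $s$ nonzero entries brings the state to zero in finite time. The sum $\sum_{i\ge1}\xi_i^2$ is then finite and independent of $\tau$. For large $\tau$, every truncation of this input is feasible, which proves (i). If $\kappa\notin\cS$, the constraint bounds $\|x_N\|_P$ independently of $N$, and \eqref{eq:grow} proves (ii).
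\end{proof}

\end{document}
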